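# Nearby Spurious Local Minima in Highly Redundant Power System State Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least-squares state estimation is nonconvex, and redundant measurements are believed to push its spurious local minima away from the true state. This paper determines how far they can be pushed in the worst case. We consider lossless networks with exact, equally weighted measurements that include the voltage magnitudes and real injections. If real power flow is unmetered on $K$ lines, with $K$ large, then a spurious local minimum can lie within $O(K^{-1/2})$ of the true phasor at every bus, even when every other SCADA quantity of an arbitrarily large network is measured. The example is radial and lightly loaded, and its lines are identical. The rate is sharp for networks of bounded degree and bounded susceptance in normal operation. Omitting each redundant measurement with a small fixed probability leaves spurious local minima at distance $\Theta(1/\sqrt{\log N})$ on suitable $N$-bus networks. If the susceptances may grow with $N$, then even the complete measurement set admits spurious local minima that converge to the true state.**

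## I. Introduction

A system operator learns the voltage phasors of a power network through *state estimation*, which fits them to SCADA measurements of voltage magnitudes, power injections and line flows [2]. The fit is a nonconvex least-squares problem, so local search can stop at a *spurious local minimum*. The most harmful ones resemble a normal operating state and fit the data well, because nothing prompts the operator to reject them.

### A. Redundancy and spurious local minima

Zhang, Lavaei and Baldick [1] studied this issue for exact quadratic measurements $z^TA_kz$ of a true state $z$, written as a real vector. Under a mild assumption, which holds when all voltage magnitudes are measured, they proved that the ball $\|x-z\|^2<\alpha$ contains no spurious critical point, where

$$\alpha=\min_{\|h\|=1}\frac{\sum_k (z^TA_kh)^2}{\sum_k (h^TA_kh)^2}. \tag{1}$$

They also took the equations of a power flow problem and appended the other SCADA measurements in random order. On the IEEE 14-bus and 39-bus systems, the region free of spurious points grew until Gauss–Newton succeeded from random initial points. They concluded that redundancy drives spurious local minima away, and noted that their computable lower bound on $\alpha$ appears conservative.

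How much better can such a guarantee be? The experiments suggest a radius that becomes large once most of the available quantities are measured. We show that no such guarantee exists.

### B. Main results

In Sections III–V, we prove the following statement.

**Theorem 1 (Informal).** *Consider lossless networks of bounded degree and bounded susceptance in a normal operating state. Let the measurements be exact and equally weighted, and let them include the voltage magnitudes and real injections. If real power flow is unmetered on $K$ lines, with $K$ large, then the worst-case distance from the true state to a spurious local minimum is $\Theta(K^{-1/2})$ in the maximum norm and $\Theta(1)$ in the Euclidean norm. The worst case occurs on radial networks of every sufficiently large size, in which all other SCADA quantities are measured.*

Thus the radius is governed by the number of measurements that are *missing*. It need not grow with the number that are present.

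The mechanism is a reversal of flow. Suppose that a transfer $\delta$ passes from $M$ small generators, through one bus, to $M$ small loads. Reversing it preserves all magnitudes and reactive powers, and the real injections object with a total squared error of only about $\delta^2/M$. To undo the reversal, the flow must pass through zero. There the reactive losses disappear, at a squared error of about $\delta^4$. The reversed state is therefore trapped once $\delta$ exceeds a constant times $M^{-1/2}$.

We obtain four further results in the same measurement model.

- One additional exact measurement can move the nearest spurious local minimum from a constant distance to $O(N^{-1/2})$, in the maximum norm on $N$ buses (Theorem 4).
- With unit lines and all bus quantities measured, the trap can be set on every radial network of degree at most three that has a large connected set of unmetered lines. Distance is then measured line by line (Proposition 5).
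- If each redundant measurement is omitted with a small fixed probability, then suitable networks have $2^{N^{1/3}}$ spurious local minima within $O(1/\sqrt{\log N})$ of the true state, and this distance is sharp (Corollary 10).
- With unbounded susceptances, the complete measurement set admits a spurious local minimum at Euclidean distance $O(N^{-1/2})$ (Theorem 7).

### C. Related work

The closest earlier examples are the two-bus system of [1] and the three-bus system of Guzel and Zhang [3], which has exact voltage magnitudes. Neither addresses how the distance depends on redundancy. Loop flows on cycles are another source of multiple states [4], but they change some angles by a constant amount.

For matrix completion, Yalcin et al. [5] obtained exponentially many spurious local minima by perturbing an instance with many solutions. They also showed that extra observations can create such minima. Our construction likewise starts from an approximate sign symmetry. Their minima come from flipping entries of unit size, whereas ours approach the solution. It is classical that current magnitude measurements leave the direction of flow ambiguous [6], and reactive losses play that role here.

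On the positive side, local convergence of Gauss–Newton is analyzed in [7]. Convex relaxations [8] and spectral methods [3], [9] have recovery guarantees that need no initial guess, and our examples say nothing against them.

Our proofs borrow three standard tools: branch flow variables [10], Widman's hole-filling argument [11], and a tangential cone inequality [12]. The last takes the place of the inequality of Sun and Luo [13] that is used in [1].

### Notation

We write $\mathbf i=\sqrt{-1}$, and use $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## II. Formulation

### A. Measurement model

The network is a connected graph on $N$ buses, without shunts. Each line $\{i,j\}$ is lossless, with susceptance $\beta_{ij}>0$. A state is a vector $x\in\mathbb R\times\mathbb C^{N-1}$, so that bus 1 is the angle reference. The true state $z$ has $z_1>0$. The SCADA quantities are

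$$s_i=|x_i|^2,\qquad p_{ij}=\beta_{ij}\operatorname{Im}(x_i\bar x_j),\qquad q_{ij}=\beta_{ij}\big(s_i-\operatorname{Re}(x_i\bar x_j)\big),$$

together with the injections $p_i=\sum_jp_{ij}$ and $q_i=\sum_jq_{ij}$. For a set $\mathcal M$ of these quantities, the residual and objective are

$$r(x)=[f(x)-f(z)]_{f\in\mathcal M},\qquad g(x)=\tfrac12\|r(x)\|^2. \tag{2}$$

A critical point or local minimum of $g$ is *spurious* if $g(x)>0$. We make the following assumption throughout.

**Assumption 1.** *The set $\mathcal M$ contains $\mathcal M_0=\{s_i:\text{all }i\}\cup\{p_i:i\ne1\}$.*

These $2N-1$ quantities specify the power flow problem in which every bus other than the slack is a PV bus. All other measurements are called *redundant*.

A line is *metered* if $\mathcal M$ contains its real flow at one end or both. A *cluster* is a connected component of the graph formed by all buses and the unmetered lines. A state is *normal* if $3/4\le s_i\le5/4$ at every bus and the angle across every line is at most $\pi/4$.

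### B. Flow parameterization

Suppose that the network is a tree with unit susceptances, rooted at bus 1. Let $\pi(i)$ be the parent of bus $i$, and let $T_i$ be the subtree rooted at $i$. Write $y_i=p_{i,\pi(i)}$, and define the box

$$\mathcal B=\{(s,y): |s_i-1|\le\tfrac14,\ |y_i|\le\tfrac14\text{ for all }i\}.$$

Each point of $\mathcal B$ defines a state $x_i=\sqrt{s_i}\,e^{\mathbf i\theta_i}$ by

$$\theta_1=0,\qquad \theta_i-\theta_{\pi(i)}=\arcsin\big(y_i/\sqrt{s_is_{\pi(i)}}\big). \tag{3}$$

This maps the interior of $\mathcal B$ diffeomorphically onto an open set of states, so a local minimum in the interior is a local minimum of $g$. We identify the two descriptions. The real injections are linear in $y$ and determine it: for $i\neq1$,

$$p_i=y_i-\sum_{j:\pi(j)=i}y_j,\qquad y_i=\sum_{j\in T_i}p_j. \tag{4}$$

On a line $\{i,j\}$ with real flow $y$, we have

$$q_{ij}=s_i-\sqrt{s_is_j-y^2}=\frac{s_i-s_j}{2}+\lambda_{ij},\qquad \lambda_{ij}=\frac{y^2+(s_i-s_j)^2/4}{(s_i+s_j)/2+\sqrt{s_is_j-y^2}}.$$

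The square root is at least $1/\sqrt2$ on $\mathcal B$. Hence $q_{ij}$ is 1-Lipschitz in each of $s_i$, $s_j$ and $y$, and

$$\tfrac25y^2\le\lambda_{ij}\le y^2+\tfrac14(s_i-s_j)^2. \tag{5}$$

At unit magnitudes, $\lambda_{ij}\ge y^2/2$.

Our radial examples have true states with unit magnitudes and flows $y^\star$. Differentiating (3) shows that the error in the angle across a line is at most

$$\sqrt2\,|y-y^\star|+|y^\star|\,(|s_i-1|+|s_j-1|). \tag{6}$$

## III. Spurious local minima in a radial feeder

In this section, all susceptances equal one. We first describe the basic example, then show that it traps local search, and finally move the trap to other radial networks.

### A. Problem description

Given $M$, set

$$\delta=\frac{200}{\sqrt M},\qquad \eta=\frac{4\delta}{\sqrt M}=\frac{\delta^2}{50}. \tag{7}$$

We always take $M$ large enough that $\delta\le1/30$.

For $M=2^k$, a *feeder of size $M$* is a complete binary tree with a top bus $o$, whose children $a$ and $a'$ each have $M$ leaves below them. It has $4M-1$ buses and $4M-2$ lines. We place $a$ and $a'$ at level 0, so the leaves are at level $k$.

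The true state has unit magnitudes. At level $l$, it has $y_i^\star=2^{-l}\delta$ in the half containing $a$, and $y_i^\star=-2^{-l}\delta$ in the other half. Each leaf thus injects $\pm\delta/M$, and every other real injection is zero.

Reversing all flows in the feeder leaves every $s_i$, $q_{ij}$ and $q_i$ unchanged. If no line of the feeder is metered, then only the leaves have nonzero residuals, and their squares sum to

$$2M\,(2\delta/M)^2=\eta^2/2. \tag{8}$$

### B. One additional measurement creates a trap

The first lemma is the barrier between the two directions of flow.

**Lemma 2.** *Let bus $o$ have neighbors $a$, $a'$ and at most one other. Let the true state have unit magnitudes, with $p_{ao}=\delta$, $p_{a'o}=-\delta$, and no flow on the third line. Suppose that at $x\in\mathcal B$ the errors in $p_o$, in $q_o$, and in $s_j$ for $o$ and its neighbors are each at most $\eta$. Suppose also that the squared real flow on the third line, if there is one, is at most $10\eta$. Then $p_{ao}(x)\ne0$.*

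*Proof:* Suppose that $p_{ao}(x)=0$. Since $|p_o(x)|\le\eta$, we have $p_{a'o}(x)^2\le20\eta+2\eta^2$. Summing (5) over the lines at $o$ gives

$$q_o(x)\le3\eta+3\eta^2+(20\eta+2\eta^2)+10\eta\le38\eta.$$

But $q_o(z)\ge\delta^2=50\eta$, so the error in $q_o$ exceeds $\eta$. ∎

The second lemma keeps the phasors close to their true values.

**Lemma 3.** *Suppose that at $x\in\mathcal B$ the squared errors in the $s_i$ of a feeder, and in the $p_i$ below its top bus, sum to at most $\eta^2$. Then every line of the feeder has $|y_i|\le7\delta$, and every angle $\theta_i-\theta_o$ in the feeder is within $30\delta$ of its true value.*

*Proof:* A bus at level $l$ has $|T_i|<2^{1-l}M$. By (4) and Cauchy–Schwarz,

$$|y_i-y_i^\star|\le\sqrt{2^{1-l}M}\,\eta=4\sqrt2\,2^{-l/2}\delta.$$

This gives the first claim. Summing (6) along the path from $o$ bounds the angle error by $\sum_{l\ge0}(8\cdot2^{-l/2}+2\eta\,2^{-l})\delta\le30\delta$. ∎

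**Theorem 4.** *Let the network be a single feeder with $N=4M-1$ buses, and let $o$ be the reference bus.*

*(i) If $\mathcal M=\mathcal M_0\cup\{p_o\}$, then $z$ is the only critical point with $\|x-z\|_\infty\le1/10$.*

*(ii) If $\mathcal M\supseteq\mathcal M_0\cup\{p_o,q_o\}$ and no line is metered, then there is a spurious local minimum $x$ with*

$$\|x-z\|_\infty\le CN^{-1/2},\qquad\|x-z\|\le C,\qquad g(x)\le CN^{-2}.$$

*Moreover, no continuous path along which $g$ is nonincreasing leads from $\bar z$ to $z$.*

*Proof:* In case (i), the residual is an injective affine function of $(s,y)$ by (4), so $g$ is a strictly convex quadratic on $\mathcal B$. If $\|x-z\|_\infty\le1/10$, then each product $x_i\bar x_j$ is within $0.21$ of $z_i\bar z_j$. This places $x$ in the interior of $\mathcal B$.

In case (ii), let $\Omega=\mathcal B\cap\{y_a\le0\}$. The reversed state $\bar z$ lies in $\Omega$, and $\|r(\bar z)\|\le\eta$ by (8). Every point of $\Omega$ with $\|r\|\le\eta$ is an interior point: it has $|s_i-1|\le\eta$, it has $|y_i|\le7\delta<1/4$ by Lemma 3, and it has $y_a\ne0$ by Lemma 2.

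Hence a nonincreasing path from $\bar z$ cannot leave $\Omega$, and a minimizer $x$ of $g$ on the compact set $\Omega$ is a local minimum. It is spurious, since $g(x)=0$ would force $y_a=\delta$ by (4). Finally, Lemma 3 gives $\|x-z\|_\infty\le\eta+30\delta$, and (8) gives $g(x)\le\eta^2/4$. ∎

The state $\bar z$ is the warm start that an operator would hold if the transfer had just changed direction. The trap has no nearby power flow solution behind it, since by part (i) it appears only when $q_o$ is added.

### C. Other radial networks

The binary tree keeps angle errors from accumulating along paths. If we only ask for closeness on each line, then any shape will do.

**Proposition 5.** *Let the network be a tree of degree at most three with unit susceptances. Let $\mathcal M$ contain $s_i,p_i,q_i$ at every bus, and let some cluster have $K$ lines, with $K$ sufficiently large. Then there is a true state, with unit magnitudes and flows at most $CK^{-1/2}$, that admits a spurious local minimum whose magnitudes and line angles are all within $CK^{-1/2}$ of the true ones.*

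*Proof:* Let $o$ be a centroid of the cluster. Removing it splits the other $K$ buses into at most three pieces, each with at most $(K+1)/2$ buses. Two pieces therefore have at least $M=K/5$ buses each. Let $a$ and $a'$ be the neighbors of $o$ in these pieces, and define $\delta,\eta$ by (7).

Spread an injection $\delta$ evenly over the first piece and $-\delta$ over the second, with unit magnitudes. All true flows are at most $\delta$, and metered lines carry none. Reversing the flows gives $\|r\|^2\le8\delta^2/M\le\eta^2$.

Let $x$ minimize $g$ on $\mathcal B\cap\{p_{ao}\le0\}$, so that $\|r(x)\|\le\eta$. By (5), the flow $y$ on any line at bus $i$ satisfies

$$\tfrac25y^2\le q_i(x)+3\eta\le q_i(z)+4\eta.$$

Since $q_i(z)\le3\delta^2$, every flow has $|y|\le3\delta$. At the third neighbor of $o$, if there is one, $q_i(z)=0$ and so $y^2\le10\eta$. Lemma 2 now shows that $x$ is an interior minimizer. It is spurious by (4), and (6) bounds its angle errors. ∎

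## IV. Spurious local minima under near-complete measurement

### A. Feeders in a large network

We now surround the trap with as many measurements as we like. Consider a tree with $N$ buses and unit susceptances, made of a connected *backbone* containing bus 1 and any number of feeders of size $M$. Each feeder is attached by its own *stem*, which is a path

$$o=u_0,u_1,\dots,u_B,\qquad B=\lceil500\ln N\rceil,$$

with $u_B$ on the backbone. The true state has unit magnitudes, the flows of Section III-A in every feeder, and no flow elsewhere.

Call a feeder *blind* if none of its lines is metered, its top bus has $q_o\in\mathcal M$, and every line of its stem is metered. Apart from Assumption 1, the set $\mathcal M$ is otherwise arbitrary.

**Theorem 6.** *For every nonempty set $\mathcal J$ of blind feeders, there is a spurious local minimum $x$ with*

$$\|x-z\|_\infty\le CM^{-1/2},\qquad\|x-z\|\le C|\mathcal J|^{1/2},\qquad g(x)\le C|\mathcal J|M^{-2}.$$

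*The flow $y_a$ is reversed at $x$ in exactly the feeders of $\mathcal J$. Hence $J$ blind feeders give at least $2^J-1$ spurious local minima.*

*Proof:* The proof is given in Appendix A. ∎

The constants do not depend on the size of the backbone or on the number of feeders. The argument for Theorem 4 cannot give this, because the total residual of many reversed feeders exceeds the barrier of any one. We show instead that the residual decays geometrically along each stem.

### B. Complete measurement on a ring

Theorem 6 needs some measurements to be missing. When the lines are strong, a different mechanism needs none.

**Theorem 7.** *Let the network be a ring of $N$ buses with all susceptances equal to $N^2$, and let $\mathcal M$ contain every SCADA quantity. For all sufficiently large $N$, there is a normal true state, with line angles at most $C/N$, that admits a spurious local minimum with*

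$$\|x-z\|_\infty\le C/N,\qquad\|x-z\|\le CN^{-1/2}.$$

*Proof:* The proof is given in Appendix B. ∎

Here the flows are of order $N$ per unit, so they outweigh the voltage measurements. The flows nearly determine all the $s_i$ up to a common offset, and the angles must sum to zero around the ring. We arrange for that condition to have two nearby roots.

## V. Local recovery guarantees

We now show that Theorem 6 cannot be improved beyond its constants. The following bound holds for meshed as well as radial networks.

**Theorem 8.** *Let the network have degree at most $D$ and susceptances at most $\bar\beta$, and let $z$ be normal. There is $c>0$, depending only on $D$ and $\bar\beta$, such that $z$ is the only critical point satisfying*

$$\sum_{i\in S}|x_i-z_i|^2\le c^2\quad\text{for every cluster }S. \tag{9}$$

*Proof:* The proof is given in Appendix C. ∎

Condition (9) holds if $\|x-z\|\le c$. It also holds if $\|x-z\|_\infty\le c/\sqrt{K+1}$ and every cluster has at most $K$ lines. By Theorem 7, the dependence on $\bar\beta$ cannot be removed.

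**Corollary 9.** *Let $K$ be sufficiently large, and let $N$ be sufficiently large in terms of $K$. Consider all $N$-bus instances with degree at most three, susceptances at most one, a normal true state, and at most $K$ unmetered lines. The infimum of the distance from $z$ to a spurious local minimum is $\Theta(K^{-1/2})$ in the maximum norm and $\Theta(1)$ in the Euclidean norm. Both upper bounds are achieved with at most $2K$ SCADA quantities omitted.*

*Proof:* The lower bounds follow from Theorem 8. For the upper bounds, let $M$ be the largest power of two with $4M-2\le K$. Apply Theorem 6 to one feeder on a path backbone, omitting only the real flows in the feeder. ∎

This also shows how conservative (1) can be. In Theorem 4(ii), let $h$ be the velocity of the state $(\mathbf 1,\tau y^\star)$ at $\tau=1$. Then $\delta\le|h_i|\le3\delta$ for $i\ne o$, so $\|h\|^2=O(1)$.

Along $h$, the real injections change at rate $\delta/M$ at the leaves, and the reactive flows at level $l$ change at rate $O(4^{-l}\delta^2)$. Hence $\sum_k(z^TA_kh)^2=O(\delta^4)$. The voltage measurements alone give $\sum_k(h^TA_kh)^2\ge(N-1)\delta^4$. After normalizing $h$, we obtain $\alpha=O(1/N)$. On this feeder, the guarantee of [1] has radius $O(N^{-1/2})$, whereas the true Euclidean radius is $\Theta(1)$.

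Finally, we treat a version of the experiment in [1] in which the redundant measurements are sampled independently.

**Corollary 10.** *There is an absolute constant $\mu_0>0$ with the following property. Omit each redundant measurement independently with probability $\mu$, where $N^{-\mu_0}\le\mu\le\mu_0$, and put*

$$\varrho=\sqrt{\ln(1/\mu)/\ln N}.$$

*(i) On any $N$-bus network with degree at most three, susceptances at most one and a normal true state, with probability at least $1-1/N$ no spurious critical point has $\|x-z\|_\infty\le c\varrho$.*

*(ii) There is such a network and state, depending only on $N$ and $\mu$, for which at least $2^{N^{1/3}}$ spurious local minima have $\|x-z\|_\infty\le C\varrho$, with probability tending to one as $N\to\infty$.*

*Proof:* Lines are unmetered independently with probability $\mu^2$. A connected set of $k$ lines is traced by a walk of length $2k$, so there are at most $9^kN$ such sets. Take $k=\lceil2/\varrho^2\rceil$ and $\mu_0\le1/9$. Some cluster has $k$ or more lines with probability at most $N(9\mu^2)^k\le N\mu^k\le1/N$. Theorem 8 now gives (i).

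For (ii), let $M$ be the largest power of two not exceeding $1/(32\varrho^2)$. Then $M\ge1/(64\mu_0)$, which is large enough when $\mu_0$ is small. Attach $\lfloor N/(4M+B)\rfloor\ge cN/\ln N$ feeders to distinct buses of a path backbone, whose length brings the total to $N$ buses. For small $\mu_0$, each feeder is independently blind with probability at least

$$\mu^{8M}(1-\mu)(1-\mu^2)^B\ge N^{-1/4}\cdot\tfrac12\cdot N^{-1/4}.$$

By Chebyshev's inequality, at least $N^{1/3}+1$ feeders are blind with probability tending to one. Theorem 6 completes the proof. ∎

## VI. Discussion

Corollary 10 shows that no fixed fraction of randomly placed measurements, short of all of them, secures a radius in the maximum norm that is independent of $N$. Theorem 8 indicates what does secure it: real flow meters placed so that the unmetered clusters stay small.

The examples are not an artifact of lossless lines. Suppose that all lines have the same complex admittance, and that real and reactive powers are measured in pairs. Changing the phase of the admittance rotates each pair of residuals and leaves $g$ unchanged. For such measurement sets, the spurious local minima of Theorems 4, 6 and 7 exist at every resistance-to-reactance ratio. Theorem 8 is proved only for lossless lines.

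Our results are asymptotic, and the constants have not been optimized. They apply to networks far larger than those tested in [1], and do not conflict with those experiments or with the bound (1). We have also not shown that Gauss–Newton fails from a flat or random start. Estimating the probability of that failure remains open.

## VII. Conclusions

For lossless networks of bounded degree and susceptance, in a normal state and with exact magnitude and real injection measurements, a large number $K$ of unmetered lines allows spurious local minima at distance $\Theta(K^{-1/2})$ in the maximum norm, and no closer. This remains true however many other quantities are measured. The local guarantee of [1] can therefore be enlarged, but not to a radius that grows with the overall level of redundancy.

## Appendix

### A. Proof of Theorem 6

Let $\hat x$ be the true state with all flows reversed in the feeders of $\mathcal J$. Let $\Omega$ be the part of $\mathcal B$ where $y_a\le0$ in each of these feeders, and let $x$ minimize $g$ on $\Omega$. By (8), $g(x)\le|\mathcal J|\eta^2/4$.

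Assign the measurements $s_i,p_i,q_i,p_{ij},q_{ij}$ to bus $i$. Let $e_i$ be the sum of the squared residuals assigned to bus $i$ at $x$, and write $E(U)=\sum_{i\in U}e_i$. Define $\hat E(U)$ in the same way at $\hat x$. Only the leaves of the feeders in $\mathcal J$ contribute to $\hat E$.

**Lemma 11.** *Let $\partial U$ be the set of lines joining a set of buses $U$ to its complement. Suppose that these lines lie on the stems of $\mathcal J$, and that no two share a bus. Then*

$$E(U)\le\hat E(U)+37\sum_{\{i,j\}\in\partial U}(e_i+e_j).$$

*Proof:* Form $x'$ from $x$ by copying from $\hat x$ the magnitudes in $U$ and the flows on all lines that touch $U$. Since $\Omega$ is a product of intervals, $x'\in\Omega$. At a bus that touches no line of $\partial U$, the residuals of $x'$ are those of $\hat x$ if the bus is in $U$, and those of $x$ otherwise.

Take $\{i,j\}\in\partial U$ with $i\in U$. Let $y$ be its flow at $x$, and put $\gamma=|s_i-1|+|s_j-1|+|y|$. The line is metered and its true flow is zero, so $\gamma^2\le3(e_i+e_j)$.

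At each end, at most four measurements involve this line, and each is 1-Lipschitz in $s_i$, $s_j$ and $y$. Comparing $x'$ with $\hat x$ at bus $i$ gives $e_i'\le4\gamma^2$. Comparing it with $x$ at bus $j$ gives $e_j'\le2e_j+8\gamma^2$. Thus $g(x)\le g(x')$ implies

$$E(U)\le\hat E(U)+\sum_{\partial U}(e_j+12\gamma^2),$$

which proves the claim. ∎

*Step 1: the residual outside $\mathcal J$.* For $0\le n\le B$, form $U_n$ from the set of all buses as follows. For each feeder in $\mathcal J$, delete the buses below $o$ and the stem buses $u_0,\dots,u_{n-1}$. Put $A_n=E(U_n)$. For $1\le n\le B-1$, Lemma 11 gives

$$A_{n+1}\le A_n\le37(A_{n-1}-A_{n+1}),$$

so $A_{n+1}\le\frac{37}{38}A_{n-1}$. Now $A_0\le N\eta^2$ and $\lfloor(B-2)/2\rfloor\ge6\cdot38\ln N$. Therefore

$$A:=A_{B-2}\le N^{-5}\eta^2. \tag{10}$$

*Step 2: the residual in one feeder.* Let $U$ consist of one feeder of $\mathcal J$ together with $u_1,\dots,u_{B-2}$. Its only boundary line is $\{u_{B-2},u_{B-1}\}$. By Lemma 11, (8) and (10),

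$$E(U)\le\eta^2/2+37A\le\eta^2. \tag{11}$$

*Step 3: decay along its stem.* Put $G_n=E(\{u_n,\dots,u_{B-2}\})$. For $1\le n\le B-3$, Lemma 11 gives

$$G_{n+1}\le G_n\le37(G_{n-1}-G_{n+1})+37A.$$

This rearranges to $G_{n+1}-37A\le\frac{37}{38}(G_{n-1}-37A)$. By (11), $G_0,G_1\le\eta^2$, and so $G_n\le(37/38)^{\lfloor n/2\rfloor}\eta^2+37A$.

Every stem line is metered. With $\rho=(37/38)^{1/4}$, it follows that

$$|s_{u_n}-1|+|y_{u_n}|\le C\eta\,(\rho^n+N^{-5/2}),\qquad0\le n\le B-1. \tag{12}$$

*Step 4: the rest of the network.* Let $i\in U_B$ with $i\ne1$. By (4), $y_i-y_i^\star$ is the sum of the real injection residuals in $T_i\cap U_B$ and the flows $y_{u_{B-1}}$ of those stems of $\mathcal J$ that are attached in $T_i$. Up to sign, these are at most $N$ distinct residuals, all counted in $A$. Hence

$$|y_i-y_i^\star|\le\sqrt{NA}\le N^{-2}\eta. \tag{13}$$

Summing (6) along paths from bus 1 gives $|x_i-z_i|\le C\eta/N$ on $U_B$.

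*Step 5: conclusion.* By (10) and (11), every bus has $|s_i-1|\le\eta$, and every stem line of $\mathcal J$ has squared flow at most $2\eta^2$. Lemma 3 and (13) show that all other flows are at most $7\delta$. Lemma 2 applies at the top bus of each feeder in $\mathcal J$, and gives $y_a<0$.

Thus $x$ is interior to $\Omega$ and is a local minimum. It is spurious by (4). In every feeder outside $\mathcal J$, (13) gives $y_a>0$.

Summing (6) and (12) along a stem gives $|x_{u_n}-z_{u_n}|\le C\eta(\rho^n+1/N)$. Lemma 3 then gives $|x_i-z_i|\le C\delta$ in the feeders of $\mathcal J$. This proves the bound in the maximum norm. In $\|x-z\|^2$, each feeder of $\mathcal J$ with its stem contributes at most $C(M\delta^2+\eta^2)\le C$, and $U_B$ contributes at most $C\eta^2/N$. ∎

### B. Proof of Theorem 7

Index the buses modulo $N$. Let $\gamma=\Lambda/N$, where $\Lambda$ is a constant to be chosen. All other constants are independent of $\Lambda$ once $N$ is large enough. Define

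$$\omega_j=\frac{2\pi j}{N},\qquad\sigma_j=1+\frac{\cos\omega_j}{4},\qquad w_j=\frac{\sigma_j(\sigma_j+2\gamma)\cos2\omega_j}{N}.$$

For an offset $0\le\nu\le3\gamma$, prescribe squared magnitudes $\sigma_j+\nu$ and line angles $\theta_j-\theta_{j+1}=\psi_j(\nu)=w_j/(\sigma_j+\nu)$. These data define a state if $R(\nu)=\sum_j\psi_j(\nu)$ vanishes. We have the identity

$$\frac{\sigma(\sigma+2\gamma)}{\sigma+\nu}=\sigma+2\gamma-\nu+\frac{\nu(\nu-2\gamma)}{\sigma+\nu}.$$

For $N\ge4$, the sums of $\cos2\omega_j$ and of $\sigma_j\cos2\omega_j$ are zero. Hence

$$R(\nu)=\nu(\nu-2\gamma)\cdot\frac1N\sum_j\frac{\cos2\omega_j}{\sigma_j+\nu}. \tag{14}$$

As $N\to\infty$, the average in (14) tends uniformly to

$$I=\frac1{2\pi}\int_0^{2\pi}\frac{\cos2\omega}{1+\frac14\cos\omega}\,d\omega.$$

Expand the denominator as a geometric series. The constant and odd powers of $\cos\omega$ contribute zero, and the other powers contribute positively, so $I>0$.

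Let $z$ be the state with $\nu=0$, and let $\hat x$ be the state with $\nu=2\gamma$. Then $z$ is normal, with line angles $O(1/N)$.

Write $s=\sigma_j+\nu$ and $d=\sigma_{j+1}-\sigma_j$. The prescribed flows from $j$ to $j+1$, divided by $N^2$, are

$$P_j(\nu)=\sqrt{s(s+d)}\,\sin(w_j/s),\qquad Q_j(\nu)=s-\sqrt{s(s+d)}\,\cos(w_j/s).$$

At the other end they are $-P_j$ and $Q_j+d$. To first order in $(d,w_j)$, we have $P_j=w_j$ and $Q_j=-d/2$, and neither depends on $s$. Since $d,w_j=O(1/N)$, the derivatives of $P_j$ and $Q_j$ in $\nu$ are $O(N^{-2})$. Every residual at $\hat x$ is therefore $O(\gamma)$, and $\|r(\hat x)\|\le C\gamma\sqrt N$.

Let $x$ minimize $g$ subject to $x_1=\sqrt{\sigma_1+\nu}$ with $\gamma\le\nu\le3\gamma$. The minimum exists because the voltage terms make $g$ coercive, and $g(x)\le g(\hat x)$.

By Cauchy–Schwarz, the absolute flow residuals at $x$, divided by $N^2$, sum to at most $C\gamma/N$. The flows $P_j',Q_j'$ of $x$, also divided by $N^2$, thus satisfy

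$$\sum_j\big(|P_j'-P_j(\nu)|+|Q_j'-Q_j(\nu)|\big)\le C\gamma/N.$$

The identity $q_{j,j+1}-q_{j+1,j}=N^2(s_j-s_{j+1})$ also gives $|s_j-\sigma_j-\nu|\le C\gamma/N$ for every $j$.

The angle across line $j$ is $\psi_j'=\arctan\big(P_j'/(s_j-Q_j')\big)$. In the range considered, this expression has bounded derivatives in the flows, and derivative $O(1/N)$ in $s_j$. Hence

$$\sum_j|\psi_j'-\psi_j(\nu)|\le C\gamma/N. \tag{15}$$

The sum of the $\psi_j'$ is a multiple of $2\pi$. That multiple is zero, because $R(\nu)=O(\gamma^2)$. Therefore $|R(\nu)|\le C\gamma/N$.

On the other hand, (14) gives $|R(\nu)|\ge I\gamma^2/2$ at $\nu=\gamma$ and at $\nu=3\gamma$. Choosing $\Lambda>2C/I$ excludes both endpoints. So $x$ is a local minimum, and it is spurious because $\nu\ne0$.

Finally, $\sum_j|\psi_j(\nu)-\psi_j(0)|\le C\gamma$. Together with (15) and the bound on $s_j$, this gives $\|x-z\|_\infty\le C\gamma$. ∎

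### C. Proof of Theorem 8

In this proof, constants depend on $D$ and $\bar\beta$. Use the coordinates $t_i=|x_i|^2-|z_i|^2$ and $\phi_i=\arg(x_i/z_i)$, where $\phi_1=0$. For small $c$, condition (9) gives

$$|t_i|\le\epsilon,\qquad\sum_{i\in S}\phi_i^2\le\epsilon^2,\qquad\text{where }\epsilon=3c\le1/10.$$

Write $d_{ij}=\phi_i-\phi_j$, and note that $\|t\|\le\|r\|$. Let $\dot r$ be the derivative of $r(\tau t,\tau\phi)$ at $\tau=1$. We will show that $\|\dot r-r\|\le\frac12\|r\|$.

The voltage residuals are linear in $t$, so they cancel in $\dot r-r$. The error in a flow is $\beta_{ij}$ times a function of $(t_i,t_j,d_{ij})$ that vanishes at zero and has uniformly bounded second derivatives. By Taylor's theorem, it contributes at most $C\beta_{ij}(t_i^2+t_j^2+d_{ij}^2)$ to an entry of $\dot r-r$. Each injection is a sum of at most $D$ flows. Hence

$$\|\dot r-r\|^2\le C\epsilon^2\|r\|^2+C\sum_{\text{lines}}(\beta_{ij}d_{ij}^2)^2. \tag{16}$$

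By the mean value theorem, the error in a real flow is

$$\Delta p_{ij}=\beta_{ij}\kappa_{ij}d_{ij}+\xi_{ij},\qquad|\xi_{ij}|\le C(|t_i|+|t_j|),$$

where $\kappa_{ij}=\kappa_{ji}\ge\frac34\cos(\frac\pi4+\frac15)\ge\frac13$.

On a metered line, $\Delta p_{ij}$ is a residual up to sign. Therefore

$$\sum_{\text{metered}}(\beta_{ij}d_{ij})^2\le C\|r\|^2. \tag{17}$$

Since $|d_{ij}|\le2\epsilon$, these lines contribute at most $C\epsilon^2\|r\|^2$ to (16).

For $i\ne1$, let $F_i$ be the sum of $\beta_{ij}\kappa_{ij}d_{ij}$ over the unmetered lines at $i$. It equals the residual of $p_i$, minus the metered $\Delta p_{ij}$, minus the unmetered $\xi_{ij}$. Thus $\sum_{i\ne1}F_i^2\le C\|r\|^2$. For each cluster $S$, summation by parts and $\phi_1=0$ give

$$\sum_{\text{lines of }S}\beta_{ij}\kappa_{ij}d_{ij}^2=\sum_{i\in S\setminus\{1\}}\phi_iF_i\le\epsilon\Big(\sum_{i\in S\setminus\{1\}}F_i^2\Big)^{1/2}. \tag{18}$$

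The terms on the left are nonnegative, so the sum of their squares is at most the square of their sum. Squaring (18) and adding over clusters shows that the unmetered lines also contribute at most $C\epsilon^2\|r\|^2$ to (16).

For small enough $c$, we conclude that $\|\dot r-r\|\le\frac12\|r\|$. The derivative of $g$ in the direction $(t,\phi)$ is then

$$r^T\dot r\ge\tfrac12\|r\|^2,$$

so every critical point satisfying (9) has $r=0$. In that case $t=0$, and (17) and (18) give $d_{ij}=0$ on every line. The network is connected, so $\phi=0$ and $x=z$. ∎
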